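# Characteristic-Dependent Linear Rank Inequalities Need Seven Variables

Claude

*Autonomous unpublished manuscript*

A linear inequality between ranks of subspaces is characteristic-dependent when it is valid in some characteristics and fails in others. Peña and Sarria construct such inequalities in $n$ variables for every $n\ge 7$. We prove that there are none for $n\le 6$, so their starting point cannot be lowered by any method. This follows from an exact statement: the rank function of six subspaces over any field is realized, without rescaling, over $\mathbb Q$ and over every sufficiently large field of every characteristic. The proof uses no computer.

**Keywords:** Linear rank inequality, characteristic, representable polymatroid, projective resolution.

**Subject Classification:** 68P30, 05B35, 16G20

## 1 Introduction

Linear rank inequalities bound the rates of linear network codes and linear secret sharing schemes. Those that depend on the characteristic explain why these rates can change with the field. The first examples have seven variables and come from the Fano and non-Fano matroids [1, 6]. Freiling [7] obtained examples for finite and co-finite sets of primes. Peña and Sarria [10] used binary matrices to produce $2\lfloor (n-1)/2\rfloor-4$ examples in $n$ variables for each $n\ge7$. A recent construction from networks [11] also begins at seven variables.

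From below, the Shannon and Ingleton inequalities describe the ranks of four subspaces [8]. Dougherty, Freiling and Zeger [5] computed the cone for five subspaces and represented a multiple of each extreme ray over all fields. Thus at least six variables are needed. Partial computations for six variables already give more than a billion inequalities, counting permuted forms [4], and to our knowledge this case has remained open. A related question about five-party stabilizer states is raised by Song and Cao [14].

**Organization of the work and contributions.** Subsection 2.1 states the realization theorem for six subspaces and deduces that the minimum number of variables is exactly seven. Subsection 2.2 contains the proof. It places a complex attached to the subspaces in a family defined over $\mathbb Z$ with linear parameters, and compares the generic members of that family in different characteristics.

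Three ideas come from elsewhere. Iterating a shifted Nakayama functor belongs to higher Auslander–Reiten theory [9]. General presentations were studied by Derksen and Fei [3]. Controlling generic homomorphisms through subrepresentations, in order to compare characteristics, goes back to Schofield [13] and Crawford-Boevey [2]. Apart from standard algebra, the only result quoted in the proof is Rado's theorem [12].

## 2 Rank Functions in Linear Algebra

All vector spaces are finite dimensional. The *rank function* of subspaces $A_1,\dots,A_n$ is
$$r(S)=\mathrm H(A_i:i\in S)=\dim\sum_{i\in S}A_i,\qquad S\subseteq[n].$$
A function is *realizable* over $\mathbb F$ if it is the rank function of subspaces over $\mathbb F$.

**Definition 1.** An inequality $\sum_S\alpha_S\,r(S)\ge0$ with real coefficients is *valid over* $\mathbb F$ if every function realizable over $\mathbb F$ satisfies it. It is a *linear rank inequality* if it is valid over all fields. It is *characteristic-dependent* if it is valid over some field and fails over a field of another characteristic.

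**Example 2.** The seven nonzero binary vectors of $\mathbb F^3$ span seven lines. Their rank function is the Fano matroid in characteristic $2$, and it is realizable in no other characteristic.

### 2.1 Ruling out inequalities: How many variables are needed

**Theorem 3.** *Let $n\le6$ and let $r$ be the rank function of $n$ subspaces over some field. There is a number $q_0=q_0(r)$ such that $r$ is realizable over every field with at least $q_0$ elements, and in particular over every infinite field.*

Example 2 shows that the theorem fails for $n=7$. The size condition is also needed, since $\mathrm{GF}(2)^2$ does not contain four distinct lines.

**Corollary 4.** *An inequality in at most six variables that is valid over one field is valid over all fields. The least number of variables in a characteristic-dependent inequality is seven.*

*Proof.* Suppose the inequality is valid over $\mathbb F$, and let $r$ be realizable over some field. Then $r$ is realizable over an extension of $\mathbb F$ of finite degree $m$. Restricting scalars realizes $mr$ over $\mathbb F$, so $r$ satisfies the inequality. Seven variables are attained in [1, 10]. ∎

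Peña and Sarria observe that their inequalities become linear rank inequalities when a variable is set to zero [10, Corollary 5]. By Corollary 4, this is true of every characteristic-dependent inequality in seven variables.

**Corollary 5.** *The five-party stabilizer entropy cone is the same for all squarefree local dimensions $d\ge2$, and in particular for all primes.*

*Proof.* Song and Cao [14, Proposition 2] prove that this cone is the image, under a linear map independent of $d$, of the closed cone generated by the functions $S\mapsto\log|\sum_{i\in S}A_i|$, where $A_1,\dots,A_6$ are subgroups of a finite abelian group of exponent dividing $d$. For squarefree $d$, that cone is generated by rank functions over the fields $\mathrm{GF}(p)$ with $p\mid d$. Corollary 4 applies. ∎

This answers the squarefree case of the question in [14] of whether that cone depends on $d$.

### 2.2 Proof of Theorem 3

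After adding zero subspaces we may assume $n=6$. There are three steps:

**A. Replacing subspaces by complexes.**

**B. Finding a family with linear parameters.**

**C. Changing the characteristic.**

The coefficient ring $\Lambda$ is a field, $\mathbb Z$, or a discrete valuation ring. Modules are finitely generated. Complexes are bounded and homologically graded, with $H_j(X[1])=H_{j-1}(X)$ and $\operatorname{fib}(f)=\operatorname{cone}(f)[-1]$. We write $X\ge a$ if $H_j(X)=0$ for $j<a$, and define $X\le a$ similarly.

Over a field, $h_j=\dim H_j$, $\chi$ is the Euler characteristic, and
$$\varepsilon(X)=\sum_{j\le0}(-1)^jh_j(X)=\dim\operatorname{coker}(X_1\to X_0)+\sum_{j<0}(-1)^j\dim X_j. \tag{1}$$
We abbreviate $D\cup\{i\}$ and $D\setminus\{i\}$ to $D+i$ and $D-i$.

#### A. Replacing subspaces by complexes

Let $d\in\{2,3,4\}$. A *$d$-diagram* $X$ consists of modules $X(D)$, for $D\subseteq[6]$ with $|D|\le d$, and compatible maps $X(D)\to X(E)$ for $E\subseteq D$. We put $X(D)=0$ for $|D|>d$.

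For $B\subseteq[6]$, let $U_B$ be the diagram equal to $\Lambda$ at the subsets of $B$ and zero elsewhere, with identity maps. For $|D|\le d$, the diagram $P_D=U_D$ is projective, and $\operatorname{Hom}(P_D,X)=X(D)$.

A *$d$-complex* is a complex of finite sums of the $P_D$. Every complex of $d$-diagrams is quasi-isomorphic to one. Equivalently, a $d$-complex is a complex of free modules with a graded decomposition
$$F=\bigoplus_{|D|\le d}F\langle D\rangle,\qquad \partial F\langle D\rangle\subseteq\bigoplus_{E\supseteq D}F\langle E\rangle .$$
It has subquotient complexes
$$F(D,B)=\bigoplus_{D\subseteq E\subseteq B}F\langle E\rangle,\qquad F(D)=F(D,[6]),\qquad F^B=F(\emptyset,B).$$
We regard $F\langle D\rangle$ as the complex $F(D,D)$. Over a field, $F$ is homotopy equivalent to a *minimal* $d$-complex, one in which every $F\langle D\rangle$ has zero differential. Also, $F\ge0$ as a complex of diagrams if and only if all $F\langle D\rangle\ge0$.

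Let $\operatorname{Kos}_B(X)$ be the total complex of $\bigoplus_{E\cap B=\emptyset}X(E)[\,|E|\,]$ with the simplicial boundary. For $X=P_D$ this is the augmented chain complex of the simplex on $D\setminus B$, which is acyclic unless $D\subseteq B$. Hence
$$F^B\simeq\operatorname{Kos}_B(F),\qquad \operatorname{RHom}(F,U_B)=(F^B)^* . \tag{2}$$

A $d$-complex over a field is *admissible* if $F\ge0$ and $F^B\le4-|B|$ for all $|B|\le d$. Its *numbers* are $n_B=\chi(F^B)$ for $|B|\le d$. By Möbius inversion they determine every $\chi(F\langle D\rangle)$.

**Claim 6.** *If $F$ is admissible, then $0\le F(D,B)\le4-\min(|B|,d)$ for all $D\subseteq B$.*

*Proof.* The lower bound follows by filtering with the $F\langle E\rangle$. For the upper bound use, for $i\in B\setminus D$,
$$0\to F(D+i,B)\to F(D,B)\to F(D,B-i)\to0. \tag{3}$$
If $|B|\le d$, induct on $|D|$. If $|B|>d$, induct on $|B|$ and downward on $|D|$, starting from $F(B,B)=0$. ∎

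Given $A_1,\dots,A_6$ with rank function $r$, define the $4$-diagram of relations
$$K(D)=\Big\{(a_i)\in\bigoplus A_i:\ \sum a_i=0,\ a_i=0\text{ for }i\in D\Big\}.$$

**Claim 7.** *A projective resolution of $K$ is an admissible $4$-complex. If an admissible $4$-complex over a field $\mathbb F'$ has the same numbers, then $r$ is realizable over $\mathbb F'$.*

*Proof.* Let $|B|\le4$ and $S=[6]\setminus B$. The complex $\operatorname{Kos}_B(K)$ has no homology in degree $|S|$, because the maps of $K$ are injective. It has none in degree $|S|-1$, because $\bigcap_{i\in S}K(S-i)=K(S)$. By (2), the resolution is admissible.

Let $F$ be admissible over $\mathbb F'$ with the same numbers. By Claim 6, each $F(D,B)$ with $|B|\ge4$ has homology only in degree $0$. Put
$$K'(D)=H_0F(D),\qquad A_i'=H_0F^{[6]-i}.$$
Then $\dim K'(D)=\dim K(D)$.

For $i\notin D$, sequence (3) shows that $K'(D+i)$ is the kernel of $K'(D)\to H_0F(D,[6]-i)$. Repeated use of (3) shows that this target embeds in $A'_i$. Therefore $K'(D)$ is the subspace of $K'(\emptyset)$ that maps to zero in $A'_i$ for all $i\in D$.

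Since $K'(D)=0$ for $|D|\ge5$, the space $K'(\emptyset)$ embeds in $\bigoplus A'_i$, and each $A_i'$ embeds in the quotient. These six subspaces have relation diagram $K'$. Moreover,
$$\dim A_i'=\dim K(\emptyset)-\dim K(\{i\})\le\dim A_i .$$
Enlarge each $A'_i$ by new independent directions until equality holds. This leaves the relations unchanged, and
$$r(S)=\sum_{i\in S}\dim A_i-\dim K([6]\setminus S)$$
shows that the rank function is $r$. ∎

For a $2$-complex $F$, a set $B$ with $|B|=4$, and $I\subseteq B$, put
$$T_{B,I}F=\operatorname{fib}\Big(F^B\to\bigoplus_{k\in I}F^{B-k}\Big).$$

**Claim 8.** *If $(n_B)_{|B|\le4}$ are the numbers of an admissible $4$-complex, then there is an admissible $2$-complex $F$ over the same field with numbers $(n_B)_{|B|\le2}$ such that*
$$\varepsilon(T_{B,I}F)+\sum_{k\in I}n_{B-k}\le n_B\qquad(|B|=4,\ I\subseteq B). \tag{4}$$
*Over an infinite field the converse holds for any family of integers $(n_B)_{|B|\le4}$.*

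*Proof. Necessity.* Let $F''$ be the $4$-complex. Its quotients $F'$ and $F$, which keep the summands with $|D|\le3$ and $|D|\le2$, are admissible. Fix $B$ and $I$, and let
$$X=F'^B\Big/\bigoplus_{k\notin I}F'\langle B-k\rangle .$$
The maps $H_0F''^B\to H_0F'^B\to H_0X$ are onto, so $n_B\ge h_0(X)$.

The complex $X$ is the fibre product of $F^B$ and $\bigoplus_{k\in I}F'^{B-k}$ over $\bigoplus_{k\in I}F^{B-k}$. This gives a triangle
$$T_{B,I}F\to X\to\bigoplus_{k\in I}F'^{B-k}.$$
Here $X\ge0$, and the last term has homology only in degrees $0$ and $1$. The long exact sequence gives $h_0(X)\ge\varepsilon(T_{B,I}F)+\sum_{k\in I}n_{B-k}$.

*Sufficiency.* Take $F$ minimal, so that it vanishes in negative degrees. Choose $g\ge0$ such that $u_E=\dim F^E_0+g-n_E\ge0$ for every triple $E$. Choose generic maps
$$(\alpha_E,\beta_E):\mathbb F^{u_E}\to F_1^E\oplus\mathbb F^g .$$
Let $N^E$ be the complex $(\partial\alpha_E,\beta_E):\mathbb F^{u_E}\to F_0^E\oplus\mathbb F^g$ in degrees $1,0$. It maps to $F^E$ by $\alpha_E$ and the projection, and this map is onto on $H_0$.

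Extend $F$ to a $3$-complex $F'$ by attaching $F'\langle E\rangle=\operatorname{fib}(N^E\to F^E)$ along the natural map $F\to F^E\to F'\langle E\rangle[1]$. Then $F'\langle E\rangle\ge0$ and $F'^E\simeq N^E$. So $F'$ is admissible and has the prescribed numbers.

Let $|B|=4$, and let $Q$ be the cokernel of the map
$$F_1^B\oplus\bigoplus_{k\in B}F_2^{B-k}\longrightarrow F_0^B\oplus\bigoplus_{k\in B}\big(F_1^{B-k}\oplus\mathbb F^g\big)$$
given by the differential of $T_{B,B}F$. Let $Q_k\subseteq Q$ be the image of $F_1^{B-k}\oplus\mathbb F^g$. Cancelling the two copies of $F_0^{B-k}$ in $F'\langle B-k\rangle$ shows that $H_0F'^B$ is the quotient of $Q$ by $u_{B-k}$ generic vectors from each $Q_k$.

Rado's theorem on independent transversals [12] gives the dimension of such a quotient over an infinite field:
$$h_0(F'^B)=\max_{I\subseteq B}\Big(\dim\big(Q\big/\textstyle\sum_{k\notin I}Q_k\big)-\sum_{k\in I}u_{B-k}\Big).$$
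By (1), the expression being maximized is the left side of (4). Thus $h_0(F'^B)\le n_B$.

By Claim 6, $F'^B$ has homology only in degrees $0$ and $1$. Let $F''\langle B\rangle$ be a space of dimension $n_B-h_0(F'^B)+h_1(F'^B)$ in degree $0$. Attach it by a chain map $F'^B\to F''\langle B\rangle[1]$ that is injective on $H_1$. Doing this for every $B$ gives the required $4$-complex. ∎

#### B. Finding a family with linear parameters

From now on $d=2$, and morphisms are taken in the derived category of diagrams. Define
$$(\Phi X)(D)=\operatorname{Kos}_D(X)[-2],$$
with the inclusions as structure maps. For a $2$-complex, $(\Phi F)(D)\simeq F^D[-2]$.

We have $\Phi P_E\simeq J_E[-2]$, where $J_E(D)=\Lambda$ for $D\supseteq E$ and $J_E(D)=0$ otherwise. The $J_E$ generate the derived category, and $\Phi$ induces isomorphisms $\operatorname{RHom}(P_E,P_{E'})\to\operatorname{RHom}(J_E,J_{E'})$. So $\Phi$ is an autoequivalence, namely the shifted Nakayama functor. It commutes with derived change of coefficients. It preserves the condition $X\le a$, so $\Phi^{-1}$ preserves $X\ge a$.

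For a diagram $X$, put $\Gamma X=H_0\Phi X$. The functor $\Gamma$ is left exact, and $\Gamma^jX=H_0\Phi^jX$.

Concretely, $(\Gamma X)(\emptyset)$ consists of the cycles on the complete graph on $[6]$ with coefficients in $X$. These are the families $x_e\in X(e)$, alternating in the orientation of the edge $e$, whose boundary vanishes in each $X(\{i\})$. The submodule $(\Gamma X)(D)$ consists of the cycles that vanish on all edges meeting $D$.

The complex $(\Phi U_B)(D)$ is the augmented chain complex of the complete graph on $B\setminus D$, with the edges in degree $0$. In particular,
$$\Phi U_S\simeq U_{[6]\setminus S}\qquad(|S|=3), \tag{5}$$
with generator the oriented triangle $c_S$.

**Claim 9.** *For every diagram $X$ over a field, $\Gamma^4X$ is a direct sum of diagrams $U_S$ with $|S|=3$.*

*Proof.* The maps of $X'=\Gamma X$ are injective, so its spaces are subspaces of $V=X'(\emptyset)$. An element of $(\Gamma^3X')(\emptyset)$ is a function $y(e,f,g)\in X'(g)\subseteq V$ of three oriented edges. It is a cycle in each variable, and it vanishes if $f$ meets $e$ or $g$.

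If $e$ and $g$ are disjoint, the cycle $y(e,\cdot,g)$ is supported on a single edge, so it is zero.

Fix $f$, say $f=\{5,6\}$. Let $c_1,\dots,c_4$ be the faces of the tetrahedron on $\{1,2,3,4\}$, where $c_k$ omits $k$, oriented so that $\sum c_k=0$. Write
$$y(\cdot,f,\cdot)=\sum_{k,l\le3}c_k\otimes c_l\otimes b_{kl}.$$
For $\{k,l,m\}=\{1,2,3\}$, vanishing on the disjoint edges $\{l,m\}$ and $\{k,4\}$, in both orders, gives $b_{kl}=b_{km}$ and $b_{lk}=b_{mk}$. So all six off-diagonal coefficients are equal. Since $c_4=-(c_1+c_2+c_3)$,
$$y(\cdot,f,\cdot)=\sum_{|S|=3,\ S\cap f=\emptyset}c_S\otimes c_S\otimes v_{S,f}$$
for suitable $v_{S,f}\in V$.

Evaluating at two distinct edges $e,g$ of $S$ recovers $v_{S,f}$, up to a sign independent of $f$. As a function of $f$, this is a cycle supported on the triangle $[6]\setminus S$. Hence
$$y=\sum_S c_S\otimes c_{[6]\setminus S}\otimes c_S\otimes v_S$$
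with unique $v_S\in V$.

The same evaluation shows that $y$ takes values in the required subspaces exactly when $v_S\in X'(g)$ for all edges $g$ of $S$. It also shows that $y\in(\Gamma^3X')(D)$ exactly when, in addition, $v_S=0$ for all $S$ meeting $D$. Therefore
$$\Gamma^3X'\cong\bigoplus_S U_{[6]\setminus S}\otimes\bigcap_{g\subset S}X'(g).\qquad∎$$

Call the objects $\Phi^{-j}P_D$, for $j\ge0$, and $U_S$, for $|S|=3$, *basic*. They are defined over $\mathbb Z$ and are $\ge0$. We have
$$\operatorname{Hom}(\Phi^{-a}P_D,X[j])=H_{-j}(\Phi^aX)(D).$$
Also $\Phi^cP_E\le-2$ for $c>0$, and $\Phi^cP_E\ge0$ for $c\le0$. Together with (2) and (5), this gives
$$\begin{aligned}
&\operatorname{Hom}(\Phi^{-a}P_D,G[1])=0&&\text{for basic }G,\\
&\operatorname{Hom}(\Phi^{-a}P_D,\Phi^{-b}P_E)=0&&\text{for }a>b,\\
&\operatorname{Hom}(U_S,\Phi^{-b}P_E[j])=0&&\text{for }j\ne2.
\end{aligned}\tag{6}$$
Finally, $\operatorname{Hom}(U_S,U_{S'})$ is $\Lambda$ if $S=S'$ and zero otherwise. By the universal coefficient theorem, all Hom modules between basic objects are therefore obtained from those over $\mathbb Z$ by tensoring with $\Lambda$.

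**Claim 10.** *Every admissible $2$-complex $F$ is isomorphic to the cone of a morphism $G_1\to G_0$ between finite sums of basic objects.*

*Proof.* Let $X_j$ be the truncation of $\Phi^jF$ that keeps the homology in degrees $\ge0$. Then $X_0=F$, and $X_{j+1}$ is the same truncation of $\Phi X_j$.

Admissibility gives $(\Phi F)(D)\le2-|D|$, hence $\Phi^2F\le0$. Thus $X_2$ is a diagram, and $X_6=\Gamma^4X_2$ is a sum of basic objects by Claim 9. We descend on $j$.

Consider the triangle $\Phi^{-1}X_{j+1}\to X_j\to C$. Here $C\ge0$ and $\Phi C\le-1$, so $C^D\le1$ for $|D|\le2$. In a minimal model of $C$, a nonzero summand $C\langle D\rangle$ in the top degree gives homology of $C^D$ in that degree. Hence $C=\operatorname{cone}(P'\to P)$ with $P,P'$ projective.

By induction and (5), $\Phi^{-1}X_{j+1}=\operatorname{cone}(G_1'\to G_0')$ with $G_0',G_1'$ sums of basic objects. There are no nonzero maps from $P$ to $\Phi^{-1}X_{j+1}[1]$. So the connecting map of the triangle comes from a map $P'\to\Phi^{-1}X_{j+1}$. This lifts to $G_0'$, because $\operatorname{Hom}(P',G_1'[1])=0$. Therefore
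$$X_j\simeq\operatorname{cone}(G_1'\oplus P'\to G_0'\oplus P).\qquad∎$$

A *test* is one of the functors $T_{B,I}$, or one of the functors $T_RF=(\Phi F)(R)$ with $|R|=2$. We always write $R=[6]\setminus B$. By (2), a test $T$ satisfies $(TF)^*\simeq\operatorname{RHom}(F,Y)$, where
$$Y=\operatorname{cone}\Big(\bigoplus_{k\in I}U_{B-k}\to U_B\Big)\ \text{ for }T_{B,I},\qquad Y=P_R[2]\ \text{ for }T_R.$$

Put $M=\bigoplus_{k\in B}U_{B-k}$, so that $\Phi M=\bigoplus_{k\in B}U_{R+k}$ and $\Phi^2M\cong M$. The four faces of a tetrahedron generate its graph cycles, with the single relation $\sum c_k=0$. This gives an exact sequence
$$0\to P_R\to\Phi M\to\Phi U_B\to0,$$
whose first map is the diagonal. Also $\Phi^2(P_R[2])=\Phi J_R=U_B$. Consequently each $Y$ has the form
$$Y\simeq\operatorname{cone}\Big(\Omega\xrightarrow{\ \gamma\ }\bigoplus_{k\notin I}U_{B-k}\Big),\qquad\Omega=\Phi^{-a}P_R. \tag{7}$$
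Here $a=1$ for $T_{B,I}$, while $a=3$ and $I=\emptyset$ for $T_R$. The map $\gamma$ is the projection of an element of $\operatorname{Hom}(\Omega,M)=\Lambda^B$ whose coordinates are units. We call that element $\gamma$ as well.

**Claim 11.** *Let $G$ be basic and let $Y$ belong to a test.*

(i) *$\operatorname{Hom}(G,Y)$ is the quotient of $\operatorname{Hom}(G,M)$ by the maps that factor through $\gamma$ or through one of the summands $U_{B-k}$ with $k\in I$.*

(ii) *For $j\ge0$, the dimension of $\operatorname{Hom}(G,Y[-j])$ does not depend on the field.*

(iii) *$\operatorname{Hom}(G,Y)$ is free over $\mathbb Z$ and commutes with change of coefficients.*

*Proof.* Part (i) follows from (7), since $\operatorname{Hom}(G,\Omega[1])=0$ by (6).

For $G=U_S$, part (ii) follows from (6) and (7). For $G=\Phi^{-b}P_D$, we need the homology of $\Phi^bY$ in degrees $\ge0$. There are three cases.

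- If $b>a$, it is that of $\bigoplus_{k\notin I}\Phi^bU_{B-k}$, because $\Phi^b\Omega\le-2$.
- If $b=a$, the complex is the cone of the diagonal map $P_R\to\bigoplus_{k\notin I}U_{R+k}$.
- If $b<a$, it is the cone of the summation map $\bigoplus_{k\in I}U_{B-k}\to U_B$, or one of $P_R[2]$, $J_R$, $U_B$.

In each case the dimensions are independent of the field.

By (i), $\operatorname{Hom}(G,Y)$ is a cokernel of modules that commute with change of coefficients, so it does too. By (ii), it is free over $\mathbb Z$. ∎

If $F=\operatorname{cone}(f:G_1\to G_0)$ over a field, the long exact sequence and Claim 11 give
$$\varepsilon(TF)=\dim\ker\big(f^*:\operatorname{Hom}(G_0,Y)\to\operatorname{Hom}(G_1,Y)\big)+c. \tag{8}$$
The constant $c$ depends on $G_0,G_1,T$, but not on $f$ or the field.

#### C. Changing the characteristic

Let $\kappa$ be a perfect field of characteristic $p$. Let $W$ be its ring of Witt vectors, and let $[a]\in W$ be the multiplicative (Teichmüller) lift of $a\in\kappa$.

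A *subfunctor* of $\operatorname{Hom}(-,Y)$ is a family of submodules $\mathcal N(G)\subseteq\operatorname{Hom}(G,Y)$, for basic $G$, that is closed under precomposition. It extends additively to sums of basic objects. A *lift* of a subspace is a direct summand over $W$ that reduces to it.

**Claim 12.** *If $Y$ belongs to a test, every subfunctor of $\operatorname{Hom}(-,Y)$ over $\kappa$ lifts to a subfunctor over $W$.*

*Proof.* It suffices to treat $M$ in place of $Y$. Indeed, lift the inverse image of the subfunctor in $\operatorname{Hom}(-,M)$. The lift contains the inclusions $\iota_k:U_{B-k}\to M$ for $k\in I$, since each spans a module of rank one. It also contains an element congruent to $\gamma$ modulo $p$. A diagonal automorphism of $M$, congruent to the identity, moves that element to $\gamma$. Now pass to the quotient by Claim 11(i).

Take $B=\{1,2,3,4\}$ and $R=\{5,6\}$.

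*Description of the subfunctors.* Put $N_j(D)=\mathcal N(\Phi^{-j}P_D)\subseteq(\Phi^jM)(D)$. For $a\le b$, an element $x\in(\Phi^bM)(E)$ corresponds to a map of diagrams
$$H_0\Phi^{a-b}P_E\to\Phi^aM.$$
Its image consists of the composites of $x$ with all maps $\Phi^{-a}P_D\to\Phi^{-b}P_E$. By adjunction, this image lies in a subdiagram $N_a$ exactly when $x\in(\Gamma^{b-a}N_a)(E)$.

In view of (6), a subfunctor is therefore the same as the following data:

- subdiagrams $N_j\subseteq\Phi^jM$, for $j\ge0$, with $N_{j+1}\subseteq\Gamma N_j$;
- a set of inclusions $\iota_k$, such that for each of them every $N_j$ contains the whole $k$-th summand.

For even $j$, $(\Phi^jM)(D)$ is $\Lambda^{B\setminus D}$ if $D\subseteq B$, and zero otherwise. For odd $j$, it is $\Lambda^B$ if $D\subseteq R$, it is $\Lambda e_k$ if $D\cap B=\{k\}$, and it is zero otherwise.

Orient the triangles $B-k$ as faces of a tetrahedron, and the triangles $R+k$ by the edge from $5$ to $6$. Reading off the edge coefficients of a cycle turns $N_{j+1}\subseteq\Gamma N_j$ into these conditions:

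(a) For even $j$: $x_ke_k-x_le_l\in N_j(B\setminus\{k,l\})$ for all $x\in N_{j+1}(\emptyset)$ and $k\neq l$.

(b) For odd $j$: $N_{j+1}(\emptyset)\subseteq N_j(R)$. Also $N_j(\{k,5\})=N_j(\{k,6\})=\Lambda e_k$ whenever the coordinate $x_k$ is not identically zero on $N_{j+1}(\emptyset)$.

We lift each pair $(N_{j+1},N_j)$ with $j$ odd separately, taking $N_{-1}=\Phi M$. We then check (a), which links consecutive pairs.

*Lifting a flag.* For one such pair, consider the flag
$$L=N_{j+1}(\emptyset)\ \subseteq\ H=N_j(R)\ \subseteq\ H^+=N_j(\emptyset)$$
in $\kappa^B$. Refine it to a complete flag $V_1\subset V_2\subset V_3$, with $V_2=V_1+\kappa v_2$ and $V_3=V_2+\kappa v_3$.

The six vectors $e_1,\dots,e_4,v_2,v_3$ in $\kappa^B/V_1\cong\kappa^3$ lift to $W^3$ so that every subset spans a direct summand of the same rank. To see this, lift zero vectors to zero and proportional vectors to proportional vectors. Lift the distinct projective points one at a time. A new point lies on at most two lines spanned by earlier points, since three such lines would require six earlier points. So it can be lifted onto the lifts of those lines.

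The lifted $e_k$ define a surjection $W^B\to W^3$. Its kernel and the inverse images of the spans of the lifted $v_2$ and $v_2,v_3$ lift the complete flag. We obtain $\tilde L\subseteq\tilde H\subseteq\tilde H^+$. Their sums and intersections with coordinate subspaces, and their coordinate projections, are lifts of the corresponding spaces over $\kappa$.

*Normalizing.* Define the *standard lift* of a subspace of $\kappa^{\{k,l\}}$ as follows. Zero and the whole plane lift in the obvious way, and $\langle ae_k-be_l\rangle$ lifts to $\langle[a]e_k-[b]e_l\rangle$. Standard lifts preserve inclusions.

Consider a class of at least two indices whose vectors $e_k$ are nonzero and proportional modulo $L$. Modulo $\tilde L$, these vectors are unit multiples of a single vector. Rescale the coordinates by elements of $1+pW$ so that the units become Teichmüller lifts. Do the same for each class of at least two coordinate functions that are nonzero and proportional on $H^+$.

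These rescalings involve disjoint coordinates. An index $k$ in a class of the first kind lies in the support of $L$. By (b), $e_k\in H^+$, so $k$ belongs to no class of the second kind.

After rescaling, the following are standard lifts for all $k\ne l$:
$$\tilde L\cap W^{\{k,l\}},\qquad\{x_ke_k-x_le_l:\ x\in\tilde H^+\}. \tag{9}$$

*Lifting the remaining spaces.* Give each $N_{j+1}(B\setminus\{k,l\})$ its standard lift. By (9), it lies in $\tilde L$.

Fix $m\in B$. The three lifts indexed by edges containing $m$ lie in $W^{B-m}$. They are spanned by coordinate vectors and at most one vector $[a]e_k-[b]e_l$ for each pair $\{k,l\}$. Every minor of these vectors is, up to sign, a Teichmüller lift or a difference of two such lifts. It is therefore zero or a unit, and their span is a direct summand. Lift $N_{j+1}(\{m\})$ between this span and $\tilde L\cap W^{B-m}$.

At the sets $\{k\},\{k,5\},\{k,6\}$, the space of $N_j$ is $0$ or $\kappa e_k$, and we lift it to $0$ or $We_k$. For $i\in R$, lift $N_j(\{i\})$ between $\tilde H+\sum_k\tilde N_j(\{k,i\})$ and $\tilde H^+$.

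These choices form subdiagrams and satisfy (b). Condition (a) holds because, by (9), it is an inclusion between standard lifts. A whole summand contained in the $N_j$ is also contained in their lifts. ∎

Now fix $G_1,G_0$, represented by $2$-complexes over $\mathbb Z$. Choose chain maps $f_1,\dots,f_s$, with $s\ge1$, that generate $\operatorname{Hom}(G_1,G_0)$ over $\mathbb Z$. They generate it over every $\Lambda$. Put
$$f_t=\sum t_if_i,\qquad F_t=\operatorname{cone}(f_t).$$

**Claim 13.** *For every test $T$ and every prime $p$, the value of $\varepsilon(TF_t)$ is the same over the rational function fields $\mathbb Q(t)$ and $\mathbb F_p(t)$.*

*Proof.* By (8) and Claim 11(iii), we must compare the nullities of one matrix $f_t^*$ with entries in $\mathbb Z[t]$. The nullity $h$ over $\mathbb F_p(t)$ is at least the nullity over $\mathbb Q(t)$. We prove the reverse inequality.

Write $\bar t$ for the parameters in characteristic $p$. Let $\bar x$ be a linear combination of a basis of $\ker f_{\bar t}^*$, with $h$ new indeterminates as coefficients. Then $\mathbb F_p(\bar t,\bar x)$ has transcendence degree $s+h$. Let $\kappa$ be its algebraic closure.

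The element $\bar x$ generates the subfunctor $\mathcal N(G)=\bar x\circ\operatorname{Hom}(G,G_0)$. Lift it to $\tilde{\mathcal N}$ by Claim 12, and lift $\bar x$ to $x\in\tilde{\mathcal N}(G_0)$. The linear map
$$W^s\to\tilde{\mathcal N}(G_1),\qquad t\mapsto x\circ f_t,$$
is onto modulo $p$. Hence it is onto, and it splits because its target is free. So $\bar t$ lifts to some $t\in W^s$ with $x\circ f_t=0$.

Elements of $W$ whose residues are algebraically independent over $\mathbb F_p$ are algebraically independent over $\mathbb Q$. Thus $t$ is generic over $\mathbb Q$, and $\mathbb Q(t,x)$ has transcendence degree at least $h$ over $\mathbb Q(t)$. Since $x$ lies in a kernel defined over $\mathbb Q(t)$, that kernel has dimension at least $h$. ∎

**Claim 14.** *Suppose $F_t$ is admissible over $\mathbb Q(t)$. For every prime $p$ there is an admissible $2$-complex over $\mathbb F_p(t)$ with the same numbers and the same values of $\varepsilon$ on all tests $T_{B,I}$.*

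*Proof.* Work over the discrete valuation ring $\mathcal O=\mathbb Z[t]_{(p)}$, and start with $F=F_t\ge0$. For a complex $X$ of free $\mathcal O$-modules, (1) shows that $\varepsilon$ agrees on the generic and special fibres exactly when $H_0X$ is torsion-free. By Claim 13, $H_0TF$ is torsion-free for every test $T$.

The special fibre is admissible if, for every $|D|\le2$, we have $(\Phi F)(D)\le2-|D|$ and $H_{2-|D|}(\Phi F)(D)$ is torsion-free. We arrange this one set $D$ at a time, in order of decreasing size.

A complex over $\mathcal O$ is quasi-isomorphic to the sum of its shifted homology modules. Let $\Theta$ be the summand of $(\Phi F)(D)$ formed by its homology in degrees above $2-|D|$ and its torsion in degree $2-|D|$. All homology of $\Theta$ is torsion, because the generic fibre is admissible.

Moreover, $\Theta\ge1$. This is automatic for $|D|\le1$. For $|D|=2$ it follows from the test $T_D$, since $(\Phi F)(D)$ has not been altered by any earlier step.

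The inclusion of $\Theta$ gives a map $P_D\otimes^L\Theta\to\Phi F$. Replace $F$ by
$$F^+=\operatorname{cone}\big(\Phi^{-1}P_D\otimes^L\Theta\to F\big).$$
This removes $\Theta$ from $(\Phi F)(D)$ and changes $(\Phi F)(E)$ only for $E\subseteq D$. The generic fibre is unchanged, and $F^+\ge0$.

Since $T_{B,I}(\Phi^{-1}P_D)\ge-1$, the complex $T_{B,I}(\Phi^{-1}P_D\otimes^L\Theta)$ is $\ge0$ and has torsion homology. Its $H_0$ maps to zero in the torsion-free module $H_0T_{B,I}F$. Hence
$$H_0T_{B,I}F^+\cong H_0T_{B,I}F .$$

After the last step, the special fibre is admissible and has the same values of $\varepsilon$ on the $T_{B,I}$ as the generic fibre. The numbers, being Euler characteristics, also agree. ∎

We can now finish the proof. Let $r$ be realizable over $\mathbb F$. Claims 7 and 8 give integers $(n_B)$ and an admissible $2$-complex $F$ over $\mathbb F$ that satisfies (4). By Claim 10, $F\simeq F_{t_0}$ for suitable $G_1,G_0$ and some $t_0\in\mathbb F^s$.

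The ranks of the differentials over $\mathbb Q(t)$ are at least their ranks at $t_0$. So passing to $\mathbb Q(t)$ increases neither the dimensions of homology nor the values of $\varepsilon$. Thus $F_t$ is admissible over $\mathbb Q(t)$, has the same numbers, and satisfies (4).

Claim 14 gives a complex with these properties over each $\mathbb F_p(t)$. All these fields are infinite. By Claims 8 and 7, $r$ is realizable over $\mathbb Q(t)$ and over every $\mathbb F_p(t)$.

Clear denominators in such a realization. All ranks are then preserved at any point where a certain nonzero polynomial does not vanish. Hence $r$ is realizable over $\mathbb Q$ and, for each $p$, over every sufficiently large field of characteristic $p$.

Finally, a realization by integer vectors works over every field whose characteristic does not divide a fixed nonzero integer. Only finitely many characteristics remain, so one bound $q_0$ serves for all fields. This proves Theorem 3. ∎

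**Remark 15.** The number six is essential in Claim 9, where the complement of two disjoint edges is a single edge and so supports no cycle. The proof gives no explicit value for $q_0(r)$, and it does not decide which sets of primes occur for inequalities in exactly seven variables.
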